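# Monotone variational inequalities with relative errors on Hadamard manifolds: the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable variational inequalities for continuous monotone vector fields on Hadamard manifolds, when the field is accessible only through proximal steps with an unknown relative error of size at most $\sigma<1$. For every $\alpha<\frac2\pi\arccos\sigma$, we show that $N$ steps suffice to reach a residual $O(N^{-\alpha})$. The constant depends on a bound for the geometry of a ball, but not on the dimension, and no deterministic method achieves a larger exponent in all dimensions. For $\alpha<1-\sigma$ the constant can be made independent of the manifold. Only proximal steps are counted. Linear and finite convergence follow when the field is also strongly pseudomonotone or the solution set is linearly conditioned.

*Key words and phrases.* Variational inequalities, Hadamard manifolds, Relative error, Modified projection method, Oracle complexity.

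## 1. Introduction

Proximal steps are seldom computed exactly, and it is natural to measure their error against the length of the step. Rockafellar [13] proved convergence when these relative errors are summable. Solodov and Svaiter [16] allowed a constant relative error by adding a projection onto a half-space, which requires an exact value of the operator. When operator values themselves carry a relative error, Vasin et al. [18] showed that the Euclidean extragradient method tolerates errors of order $\sqrt{\mu/L}$, where $\mu$ and $L$ are the strong monotonicity and Lipschitz constants.

On Hadamard manifolds, exact and inexact proximal methods were developed in [1, 7, 19]. Curvature brings an additional obstacle, because half-spaces need not be convex. Accordingly, the recent results of Louzeiro, Serra and Vieira [8] for convex minimization require either summable errors or convex half-spaces. The latter holds on surfaces and in constant curvature. Rates with little or no dependence on curvature were obtained in [4, 14], but not under persistent adversarial errors.

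Our starting point is the modified projection method studied by Nguyen, Thu and An [12]. They prove linear convergence, with no curvature constant, for strongly pseudomonotone fields and step sizes $\lambda<2\mu/L^2$. Their step is a proximal step with relative error $\sigma=\lambda L$, so their restriction reads $\sigma^2<2\lambda\mu$. At this threshold, repeating inexact proximal steps can fail (Example 5.1). We ask what can be achieved beyond it, and in particular when $\mu=0$.

We answer this question for continuous monotone fields and every $\sigma\in(0,1)$. We count steps and regard computations that involve only the manifold as free. Put
$$\alpha_\sigma=\tfrac2\pi\arccos\sigma .$$
Theorem 3.1 gives the residual rate $N^{-\alpha}$ for every $\alpha<1-\sigma$, with a constant independent of the manifold. Theorem 4.1 gives this rate for every $\alpha<\alpha_\sigma$ on every Hadamard manifold. Its method uses bounds for the distance to a solution and for the geometry of a ball, and its constant depends on these bounds but not on the dimension. Theorem 4.2 shows that no deterministic method has a dimension-free exponent above $\alpha_\sigma$. Section 5 treats linear and finite convergence.

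The Euclidean ingredients adapt classical ideas: anchoring [5], discrete fractional derivatives [9], Zames–Falb multipliers [20], and lower bounds by conformal mapping and resisting oracles [10, 11]. The chains in Section 3 are modelled on the extension method of Caffarelli and Silvestre [3]. The main work is geometric. Lemma 3.2 replaces Fourier analysis by an inequality valid in any nonpositive curvature. Proposition 4.1 passes from almost flat scales to large scales without losing the exponent.

## 2. Preliminaries

Let $M$ be a finite dimensional Hadamard manifold; see [15] for background. We write $\log_x=\exp_x^{-1}$, and $P_{y,x}$ denotes parallel transport from $x$ to $y$. The map $\log_x$ is nonexpansive, that is,
$$2\langle\log_xy,\log_xz\rangle\ge d^2(x,y)+d^2(x,z)-d^2(y,z).\tag{2.1}$$
Adding two such inequalities gives
$$\langle\log_xz,\log_xy\rangle+\langle\log_yz,\log_yx\rangle\ge d^2(x,y).\tag{2.2}$$
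We also use the convexity of the squared norm of a Jacobi field, and the quadruple inequality [17, Proposition 2.4]:
$$d^2(z,p')+d^2(z',p)\le d^2(z,z')+d^2(p,p')+2d(z,p)d(z',p').\tag{2.3}$$

Throughout, $X\subset M$ is closed and convex, and $V$ is a continuous vector field on $X$ which is monotone:
$$\langle V(x),\log_xy\rangle+\langle V(y),\log_yx\rangle\le0\qquad(x,y\in X).$$
The problem VIP is to find $x\in X$ with $\langle V(x),\log_xy\rangle\ge0$ for all $y\in X$. Its solution set $X^*$ is assumed nonempty. Let $N_X$ be the normal cone, and set
$$A=V+N_X,\qquad \operatorname{res}(x)=\min\{|u|:u\in A(x)\}.$$
Then $A$ is monotone, and $\operatorname{res}$ vanishes exactly on $X^*$.

A continuous strongly pseudomonotone field on $X$ has a unique solution of its variational inequality [12, Theorem 3.2]. By (2.2), this applies to $x\mapsto V(x)-r^{-1}\log_xz$. Hence for $z\in M$ and $r>0$ there is a unique point $p=J_rz$ with $\log_pz\in rA(p)$. Put $\Delta_r(z)=d(z,J_rz)$.

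**Lemma 2.1.** *For $z,z'\in M$ and $0<r<r'$,*

(i) $d^2(J_rz,J_rz')+(\Delta_r(z)-\Delta_r(z'))^2\le d^2(z,z')$;

(ii) $\langle\log_zJ_rz,\log_zz'\rangle+\langle\log_{z'}J_rz',\log_{z'}z\rangle\ge(\Delta_r(z)-\Delta_r(z'))^2$;

(iii) $d^2(J_rz,J_{r'}z)\le\frac{r'-r}{r'+r}\big(\Delta_{r'}(z)^2-\Delta_r(z)^2\big)$.

*In particular, $\Delta_r(z)\le d(z,X^*)$, and $\Delta_r(z)$ is continuous and nondecreasing in $r$.*

*Proof.* Let $p=J_rz$ and $p'=J_sz'$. Monotonicity and (2.1) give
$$\frac{d^2(z,p)+d^2(p,p')-d^2(z,p')}r+\frac{d^2(z',p')+d^2(p,p')-d^2(z',p)}s\le0 .$$
For $z'=z$ and $s=r'$ this is (iii). For $s=r$, combining it with (2.3) gives (i). By (2.1) and (2.3), twice the left side of (ii) is at least $(\Delta_r(z)-\Delta_r(z'))^2+d^2(z,z')-d^2(p,p')$, so (ii) follows from (i). The last assertions follow from (i) and (iii), since $J_r$ fixes $X^*$. □

**Definition 2.1.** Fix $\lambda>0$ and $\sigma\in(0,1)$. A *$\sigma$-step* from $z\in M$ returns a point $x\in X$ such that
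$$|\lambda u-\log_xz|\le\sigma\,d(x,z)\quad\text{for some }u\in A(x).$$
The vector $u$ is not revealed, and $x$ may be chosen adversarially.

Monotonicity and (2.2) give $d(x,J_\lambda z)\le|\lambda u-\log_xz|$. Therefore
$$d(x,J_\lambda z)\le\sigma d(x,z),\qquad d(x,z)\le\frac{\Delta_\lambda(z)}{1-\sigma},\qquad \lambda\operatorname{res}(x)\le2d(x,z).\tag{2.4}$$
Each of our methods outputs the answer $x$ for which $d(x,z)$ is smallest. In proofs we replace $V$ by $\lambda V$ and take $\lambda=1$.

**Remark 2.1.** Suppose that $V$ is $L$-Lipschitz on a set containing $X$ and $z$. The step of [12, Algorithm 4.1] finds $x\in X$ with $\lambda^{-1}\log_xz-P_{x,z}V(z)\in N_X(x)$. Adding $V(x)$ shows that it is a $\sigma$-step with $\sigma=\lambda L$, whenever $\lambda<1/L$. Such a point exists by the coercivity criterion [12, Theorem 3.1(a)]. We do not use the uniqueness asserted in [12, Lemma 4.1], whose proof relies on an inequality valid only in flat spaces (compare [6]).

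We shall twice use the following identity in inner product spaces:
$$|g-(1-\sigma^2)U|^2-\sigma^2|g|^2=(1-\sigma^2)\big(|g-U|^2-\sigma^2|U|^2\big).\tag{2.5}$$

## 3. A curvature-free rate for VIP

Fix $0<\alpha<1-\sigma$, and choose $q\in(1,2]$ so close to $1$ that
$$\bar\alpha:=\frac{q(q-1)}{1-q^{-1/\alpha}}<1-\sigma .$$
For an integer $k\ge1$ and a number $m\ge1$, put
$$r_0=0,\qquad r_j=q^{j-1}\ \ (1\le j\le k+1),\qquad\Lambda=r_{k+1},\qquad m_j=m\,r_j^{1/\alpha-1}\ \ (1\le j\le k).$$
The method joins the latest answer to a fixed anchor by a chain of increasingly slow points.

**Algorithm 3.1.**

- **Initialization:** Take a $\sigma$-step from $o\in X$, obtaining $x_0$. Set $Y_1(0)=\dots=Y_k(0)=x_0$ and $Y_{k+1}\equiv x_0$.
- **Iterative step:** For $n\ge1$, take a $\sigma$-step from $z_n=Y_1(n-1)$, obtaining $x_n$. For $t\in[n-1,n)$, set $Y_0(t)=x_n$ and solve
$$m_j\dot Y_j=\frac{\log_{Y_j}Y_{j-1}}{r_j-r_{j-1}}+\frac{\log_{Y_j}Y_{j+1}}{r_{j+1}-r_j},\qquad1\le j\le k.\tag{3.1}$$

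Let $f$ be the squared distance to a closed convex set containing $Y_0$ and $Y_{k+1}$. Convexity of $f$ and (3.1) show that $\sum m_jf(Y_j)$ is nonincreasing, so the chain cannot leave such a set. Thus (3.1) has a global solution and every $z_n$ lies in $X$.

Let $h_j$ be the piecewise affine function on $[1,\Lambda]$ with $h_j(r_i)=\delta_{ij}$. Define
$$Q(r)=\sum_{i\le k,\ r_i\le r}m_ir_i,\qquad C_j=\sum_{i<j}m_i+\frac{m_j}2,\qquad E_j=\int_1^{r_j}\frac{Q}{r^2}dr,\qquad b_j=\int_1^\Lambda\frac{h_jQ^2}{r^3}dr .$$

**Lemma 3.1.** *For $1\le j\le k$, we have $b_j+m_jE_j\le(2\bar\alpha-\bar\alpha^2)m_jC_j$.*

*Proof.* Write $Q_i=Q(r_i)$, with $Q_0=0$. Summing a geometric series gives $(q-1)Q_i/r_i\le\bar\alpha m_i/q$. Hence
$$E_j=\sum_{i<j}(1-q^{-1})Q_i/r_i\le\bar\alpha C_j .$$
Also $E_j=\sum_{i\le j}m_i(1-r_i/r_j)=C_j-(Q_{j-1}+Q_j)/(2r_j)$. Omitting the term with index $j-1$ when $j=1$, we get
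$$b_j\le\frac{q-1}2\Big(\frac{Q_{j-1}^2}{r_{j-1}^2}+\frac{Q_j^2}{r_j^2}\Big)\le\bar\alpha m_j\frac{Q_{j-1}+Q_j}{2r_j}=\bar\alpha m_j(C_j-E_j).$$
The two estimates imply the claim. □

For $\gamma>0$ and $T\in\mathbb R$, let $\rho(t)=\frac\gamma2e^{-\gamma|t-T|}$. Write $\mathbb Ef=\int\rho f\,dt$ and $\|f\|^2=\mathbb E|f|^2$. For bounded Lipschitz $f$, integration by parts gives
$$|\mathbb E\,\partial_tf|\le\gamma\,\mathbb E|f|.\tag{3.2}$$

**Lemma 3.2.** *Let $Y_0(t)\in X$ and $u(t)\in A(Y_0(t))$ be bounded on $\mathbb R$ and constant on each interval $[n-1,n)$. Let $Y_1,\dots,Y_k$ be a bounded solution of (3.1) on $\mathbb R$, with $Y_{k+1}\equiv x_0$. Put*
$$g=\log_{Y_0}Y_1,\qquad\eta=\gamma\Lambda\sum_jm_j,\qquad\delta=d(x_0,X^*)/\Lambda,\qquad H=\|g\|+\delta .$$
*If $\eta\le1/2$, then $m\|\dot Y_1\|\le\sqrt2\|g\|$ and*
$$(1-\bar\alpha)^2\|g\|^2\le\|g-u\|^2+C(\eta H^2+\delta H),\tag{3.3}$$
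*where $C$ depends only on $q$.*

*Proof.* Define $Y(t,r)$ for $0\le r\le\Lambda$ by geodesic interpolation of the values $Y(t,r_j)=Y_j(t)$. A prime denotes $\partial_r$, and $[\,\cdot\,]_j$ denotes a jump at $r_j$. Thus $g=Y'(t,0)$, and (3.1) says $[Y']_j=m_j\dot Y_j$. Time derivatives will be taken only for $r\ge1$. Put $v_j=\|\dot Y_j\|^2$.

*Step 1: energy estimates.* Between the nodes, $\partial_r\langle\dot Y,Y'\rangle=\frac12\partial_t|Y'|^2$. Since $\dot Y=0$ at $r=\Lambda$,
$$p(r):=-\mathbb E\langle\dot Y,Y'\rangle=\sum_{r_i>r}m_iv_i+\frac12\int_r^\Lambda\mathbb E\,\partial_t|Y'|^2.\tag{3.4}$$
Let $F(r)=\|Y'(\cdot,r)\|^2$ and $F_*=\max F$. By the jump relation and (3.2),
$$F(r_j-)-F(r_j+)=m_j^2v_j+2m_jp(r_j+)\ge m_j^2v_j+2m_j\sum_{i>j}m_iv_i-m_j\gamma\Lambda F_* .$$
Taking partial sums, and then the full sum, we obtain
$$F_*\le2\|g\|^2,\qquad2\sum_jm_jC_jv_j\le(1+2\eta)\|g\|^2.\tag{3.5}$$
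The term $j=1$ gives the bound for $\dot Y_1$.

*Step 2: a comparison chain.* Let $x^*$ be a solution nearest to $x_0$. Set $Z_0=Y_0$ and $Z_{k+1}\equiv x^*$. With the same interpolation, choose locally absolutely continuous curves $Z_1,\dots,Z_k$ in $M$ minimizing
$$\mathcal E(Z)=\mathbb E\Big[\int_0^\Lambda|Z'|^2dr+\sum_jr_jb_j|\dot Z_j|^2\Big].$$
Projection onto a ball containing the data does not increase $\mathcal E$, so the direct method yields a bounded minimizer. Its Euler–Lagrange equations are
$$\rho\,[Z']_j=-r_jb_j\nabla_t(\rho\dot Z_j).\tag{3.6}$$
Integrating from $\pm\infty$ shows that $\dot Z_j$ is bounded, and hence so is $\nabla_t\dot Z_j$. This justifies the integrations by parts below. Using $Y_1,\dots,Y_k$ as a competitor, Lemma 3.1 and (3.5) give
$$\mathcal E(Z)\le C\Lambda H^2.\tag{3.7}$$
By (3.6), $\mathbb E\langle\dot Z_j,[Z']_j\rangle=\frac12r_jb_j\mathbb E\,\partial_t|\dot Z_j|^2$. The computation of (3.4) therefore shows that $\tilde p(r):=\mathbb E\langle\dot Z,Z'\rangle$ satisfies
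$$|\tilde p(r)|\le\tfrac\gamma2\mathcal E(Z)\le C\gamma\Lambda H^2.\tag{3.8}$$

Put $w=\log_{Y_0}Z_1$. The nonexpansive map $J_\varepsilon$ fixes $x^*$ and sends $\exp_{Y_0}(\varepsilon u)$ to $Y_0$. Comparing $Z$ with the competitor $J_\varepsilon Z_1,\dots,J_\varepsilon Z_k$ gives
$$\mathbb E\,d^2(Y_0,Z_1)\le\mathbb E\,d^2(\exp_{Y_0}(\varepsilon u),Z_1).$$
Differentiation at $\varepsilon=0$ yields $\mathbb E\langle u,w\rangle\le0$. Consequently
$$\|g-w\|^2\ge\|g\|^2-2\|g-u\|\|w\|+\|w\|^2\ge\|g\|^2-\|g-u\|^2.\tag{3.9}$$
It remains to bound $\|g-w\|$ from above.

*Step 3: second variation.* Let $s\mapsto\Gamma(t,r,s)$, $0\le s\le1$, be the geodesic from $Y(t,r)$ to $Z(t,r)$. Put
$$\psi=\tfrac12|\Gamma_s|^2,\qquad\Xi=\nabla_s\Gamma_r-\Gamma_s/r,\qquad I(r)=\mathbb E\langle\dot Y,\log_YZ\rangle .$$
Between the nodes, nonpositive curvature gives $\psi''\ge\int_0^1|\nabla_s\Gamma_r|^2ds$. Since $\psi'=\int_0^1\langle\nabla_s\Gamma_r,\Gamma_s\rangle ds$, this is equivalent to
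$$(\psi/r)''\ge\frac1r\int_0^1|\Xi|^2ds .$$
At a node, the first variation formula, (3.6) and the convexity of $|\Gamma_t|^2$ in $s$ give
$$\mathbb E[\psi']_j=r_jb_j\,\mathbb E\langle\Gamma_t,\nabla_s\Gamma_t\rangle\big|_{s=1}-m_jI(r_j)\ge\frac{r_jb_j}2\big(\|\dot Z_j\|^2-v_j\big)-m_jI(r_j).$$
At the left end, $(\psi/r)'(0+)=\frac12|g-w|^2$. At the right end, $(\psi/r)'\le\delta(|Y'|+|Z'|)$, whose mean is at most $C\delta H$ by (3.5) and (3.7). Integration over $(0,\Lambda)$ now gives
$$\frac12\|g-w\|^2\le C\delta H-\int_1^\Lambda\frac1r\,\mathbb E\!\int_0^1|\Xi|^2ds\,dr+\sum_j\frac{b_j}2\big(v_j-\|\dot Z_j\|^2\big)+\sum_j\frac{m_jI(r_j)}{r_j}.\tag{3.10}$$

*Step 4: the last sum.* The symmetry of the connection gives an identity in which curvature does not appear:
$$\partial_r\langle\Gamma_t,\Gamma_s\rangle+\partial_s\langle\Gamma_t,\Gamma_r\rangle=\partial_t\langle\Gamma_r,\Gamma_s\rangle+2\langle\Gamma_t,\nabla_s\Gamma_r\rangle .$$
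The functions $\langle\Gamma_t,\Gamma_s\rangle$ and $\langle\Gamma_r,\Gamma_s\rangle$ are affine in $s$, with slopes $\partial_t\psi$ and $\psi'$. Integrating in $s$ and taking means, we find
$$I'-\frac{2I}r=2\,\mathbb E\!\int_0^1\langle\Gamma_t,\Xi\rangle ds-p-\tilde p+\mathbb E\,\partial_t\Big(\langle Y',\log_YZ\rangle+\frac\psi r\Big).\tag{3.11}$$
Since $\psi\le r\int_0^r(|Y'|^2+|Z'|^2)$, we have $\mathbb E\psi\le Cr\Lambda H^2$. By (3.2), the last term in (3.11) is at most $C\gamma\Lambda H^2$ in absolute value.

The function $I$ is continuous, $I(\Lambda)=0$, and $\int_1^\Lambda Q/r^2\le\sum m_j$. Thus (3.4), (3.8) and (3.11) give
$$\sum_j\frac{m_jI(r_j)}{r_j}=-\int_1^\Lambda Q\Big(\frac I{r^2}\Big)'dr\le\sum_jm_jE_jv_j-\int_1^\Lambda\frac{2Q}{r^2}\,\mathbb E\!\int_0^1\langle\Gamma_t,\Xi\rangle ds\,dr+C\eta H^2.$$
We insert this into (3.10) and use
$$-\frac{2Q}{r^2}\langle\Gamma_t,\Xi\rangle-\frac{|\Xi|^2}r\le\frac{Q^2}{r^3}|\Gamma_t|^2,\qquad\int_0^1|\Gamma_t|^2ds\le\frac12\sum_jh_j(r)\big(|\dot Y_j|^2+|\dot Z_j|^2\big).$$
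The second inequality is convexity for Jacobi fields, first in $s$ and then in $r$. The terms $\|\dot Z_j\|^2$ cancel, leaving
$$\tfrac12\|g-w\|^2\le\sum_j(b_j+m_jE_j)v_j+C(\eta H^2+\delta H).$$
Lemma 3.1, (3.5) and (3.9) now give (3.3). □

**Theorem 3.1.** *Let $0<\alpha<1-\sigma$. There is a constant $K$, depending only on $\sigma$ and $\alpha$, with the following property. On every Hadamard manifold, for every $o\in X$ and $N\ge1$, Algorithm 3.1 with parameters depending only on $\sigma,\alpha,N$ finds, in at most $N$ $\sigma$-steps from points of $X$, a point $x$ with*
$$\operatorname{res}(x)\le\frac{K\,d(o,X^*)}{\lambda N^{\alpha}}.$$

*Proof.* Let $D=d(o,X^*)$. By (2.4), $d(x_0,X^*)\le KD$, and some $u_0\in A(x_0)$ has $|u_0|\le KD$. Fix $m$ with $\sigma+6/m<1-\bar\alpha$, and let $\eta\le1/2$ be a small constant. Given $k$ with $\Lambda\ge2$, set
$$\gamma=\frac{\eta}{\Lambda\sum m_j},\qquad N_0=\lceil4\gamma^{-1}\ln\Lambda\rceil\le K\Lambda^{1/\alpha}\ln\Lambda,\qquad T=N_0/2,$$
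and perform $N_0$ iterations.

For the analysis, extend the run to $t<0$ by $Y_j=x_0$ and $u=u_0$. Extend it beyond $N_0$ by the exact steps $x_n=J_1z_n$. A ball centred at a solution that contains the chain up to time $N_0$ contains it afterwards. Hence Lemma 3.2 applies, with $u$ taken from Definition 2.1 for $t\ge0$.

For $t\in[n-1,n)$ with $n\ge1$, put $e(t)=d(z_n,Y_1(t))$, and let $e=0$ for $t<0$. Then $|g-u|\le\sigma|g|+2e$ for $t\ge0$. Since $e(t)^2\le\int_{t-1}^t|\dot Y_1|^2$ and $\gamma\le1$, we have $\|e\|\le3\|g\|/m$. The half-line $t<0$ has weight at most $\Lambda^{-2}$. Therefore
$$\|g-u\|\le(\sigma+6/m)\|g\|+KD/\Lambda .$$
If $\eta$ is small enough, (3.3) forces $\|g\|\le KD/\Lambda$. The interval $[0,N_0]$ has weight at least $3/4$, and $d(x_n,z_n)\le|g|+e$ on $[n-1,n)$. So some $n\le N_0$ has $d(x_n,z_n)\le KD/\Lambda$.

Apply this with a slightly larger exponent to absorb the logarithm, and use (2.4). For bounded $N$, the initial step already suffices. □

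## 4. The optimal exponent: upper and lower bounds

**Definition 4.1.** A closed ball $\Omega\subset M$ has *geometry bounded by* $\kappa>0$ if the sectional curvature is at least $-\kappa^2$ on $\Omega$, and the second covariant derivative of $\log_a$ has operator norm at most $\kappa$ at $x$ whenever $a,x\in\Omega$ and $d(a,x)\le1/\kappa$.

By compactness, every ball in every Hadamard manifold has this property for all large $\kappa$. In Euclidean and hyperbolic spaces, $\kappa$ can be chosen independently of the ball and of the dimension.

For $a,z,p\in\Omega$, Hessian comparison gives
$$|P_{a,z}\log_zp-\log_ap+\log_az|\le\kappa^2\max\{d(a,p),d(z,p)\}^2\,d(a,z).\tag{4.1}$$
Moreover, parallel transport around a geodesic triangle in $\Omega$ with sides at most $\ell$ differs from the identity by at most $C\kappa^2\ell^2$, where $C$ is absolute [2, Chapter 6].

A *$\sigma$-evaluation* of a map or vector field $F$ at $y$ returns a vector $v$ with $|v-F(y)|\le\sigma|F(y)|$.

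### 4.1. Almost flat scales

The next lemma estimates the direction of a resolvent point. It keeps all queries in a small ball, and it tolerates the loss of monotonicity caused by a chart.

**Lemma 4.1.** *Let $0<\alpha<\alpha_\sigma$. There are $c,\tau_*,C>0$, depending only on $\sigma$ and $\alpha$, with the following property. Let $B$ be the closed ball of radius $\rho$ about $0$ in a Euclidean space $E$. Let $F:B\to E$ be $L$-Lipschitz and satisfy*
$$\langle F(\xi)-F(\xi'),\xi-\xi'\rangle\ge-\frac c\rho\big(|F(\xi)|+|F(\xi')|\big)|\xi-\xi'|^2.\tag{4.2}$$
*For $r>0$, one can compute a unit vector $n$ from at most $C(1+Lr)^{1/\alpha}\ln(2+Lr)$ $\sigma$-evaluations in $B$, so that the following holds. If $F(\xi^*)=-\xi^*/r$ and $|\xi^*|\le c\rho$, then $\langle n,\xi^*\rangle\ge\tau_*|\xi^*|$, and $|F|\le C|\xi^*|/r$ at one of the evaluation points.*

*Proof.* Put $\beta=\alpha\pi/2$, so that $\cos\beta>\sigma$. Until $c$ is fixed at the end, the constants $C$ do not depend on it.

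Write $(1-z)^\alpha=1-\sum_{k\ge1}p_kz^k$. The $p_k$ are positive and decreasing, with sum $1$. Define $h,\eta,b,N$ by
$$h=c\min\{1/L,r\},\qquad\eta=(1-b)^\alpha=(1-\sigma^2)h/r,\qquad N=\lceil2\eta^{-1/\alpha}\ln(1/(c\eta))\rceil .$$
Let $\Pi_B$ be the projection onto $B$. For $1\le i\le N$, compute
$$y_i=\sum_{k=1}^{i-1}p_kb^k\xi_{i-k}\in B,\qquad\xi_i=\Pi_B(y_i-hv_i),\qquad g_i=y_i-\xi_i,$$
where $v_i$ is a $\sigma$-evaluation at $y_i$. Then $g_i=hv_i+\nu_i$ with $\nu_i\in N_B(\xi_i)$.

*Step 1: two matrix facts.* Give sequences indexed by $1,\dots,N$ the inner product with probability weights $\omega_i\propto b^{-i}$, and denote its norm by $\|\cdot\|$. Let $S$ be the lower shift matrix. For $0<\gamma<1$, put
$$\mathsf D_\gamma=(I-bS)^\gamma,\qquad\mathsf K_\gamma=\mathsf D_\gamma^*\mathsf D_\gamma=(I-S^{\mathsf T})^\gamma(I-bS)^\gamma .$$
Write $(1-z)^\gamma=1-\sum q_kz^k$. The entry of $\mathsf K_\gamma$ at $(i,i-k)$ is $-q_kb^k+\sum_{j=1}^{N-i}q_jq_{j+k}b^{j+k}\le0$. Also $\mathsf K_\gamma\mathbf1\ge0$, because $\mathsf D_\gamma\mathbf 1$ is positive and decreasing. Since $\mathsf K_\gamma$ is self-adjoint, there are symmetric weights $c_{ij}\ge0$ such that
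$$\omega_i(\mathsf K_\gamma x)_i=\sum_{j=0}^Nc_{ij}(x_i-x_j),\qquad x_0:=0.\tag{4.3}$$

Next, every sequence $x$ satisfies
$$\langle\mathsf D_\alpha x,\mathsf K_{\alpha/2}x\rangle\ge\cos\beta\,\max\{\|\mathsf D_\alpha x\|,\|\mathsf K_{\alpha/2}x\|\}^2.\tag{4.4}$$
Indeed, with $y=\mathsf D_{\alpha/2}x$, the left side equals $\langle\mathsf D_\alpha y,y\rangle$. Extend $(\sqrt{\omega_i}\,y_i)$ by zero to $\mathbb Z$. Then $\mathsf D_{\alpha/2}$ becomes a compression of the Fourier multiplier $\varphi=(1-\sqrt b\,e^{\mathrm i\theta})^{\alpha/2}$. Since $\operatorname{Re}\varphi^2\ge\cos\beta\,|\varphi|^2$, Parseval's identity gives (4.4).

From now on, let
$$x_i=\xi_i-\xi^*,\qquad w=\mathsf K_{\alpha/2}x,\qquad G=\|\mathsf D_\alpha x\|,\qquad u^*=-\eta\xi^*,\qquad\Sigma=\|g\|+|u^*|.$$
We have $\mathsf D_\alpha x=u^*-g-\epsilon\xi^*$, where $\epsilon_i=\sum_{k\ge i}p_kb^k\le b^i$. Thus $\|\epsilon\|\le b^{N/2}\le c\eta$. Together with $\|\mathsf D_\alpha^{-1}\|\le(1-\sqrt b)^{-\alpha}$, this gives
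$$\|\mathsf D_\alpha x-(u^*-g)\|\le c\Sigma,\qquad G\le2\Sigma,\qquad\|x\|\le2G/\eta.\tag{4.5}$$

*Step 2: the projection preserves the error level.* Write $F_i=F(\xi_i)$, $F^*=F(\xi^*)$ and $U_i=hF_i+\nu_i$. If $\nu_i\ne0$, then $|\xi_i|=\rho$ and $|x_i|\ge\rho/2$. In that case (4.2) gives $\langle F_i,\xi_i/\rho\rangle\ge-5c|F_i|-3|F^*|$, and $\nu_i$ is a positive multiple of $\xi_i$. Hence in all cases
$$|U_i|\ge(1-5c)h|F_i|-6h|F^*||x_i|/\rho .$$
Since $h|F^*|\le Cc\eta\rho$, (4.5) yields $\|(hF_i)\|\le(1+Cc)\|U\|+Cc\Sigma$. Moreover $|g_i-U_i|\le\sigma h|F_i|+2c|g_i|$. For small $c$, it follows that
$$\|U\|+\|(hF_i)\|\le C\Sigma,\qquad\|g-U\|\le\sigma\|U\|+Cc\Sigma .$$
By (2.5), the sequence $u=(1-\sigma^2)U$ satisfies
$$\|g-u\|\le\sigma\|g\|+C\sqrt c\,\Sigma.\tag{4.6}$$

*Step 3: the loss of monotonicity is small.* Use the weights (4.3) for $\gamma=\alpha/2$, and put
$$\Theta_i=\omega_i^{-1}\sum_{j=0}^Nc_{ij}|x_i-x_j|^2=2\langle x_i,w_i\rangle-(\mathsf K_{\alpha/2}|x|^2)_i .$$
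Since $|x_i|\le2\rho$, formula (4.3) for $\gamma=\alpha$ gives $\|\mathsf D_\alpha|x|^2\|\le4\rho G$. By (4.4), $\|\mathsf K_{\alpha/2}\cdot\|$ and $\|\mathsf D_\alpha\cdot\|$ agree up to the factor $\cos\beta$. Therefore $\|\Theta\|\le C\rho\|w\|$.

Sum (4.2) with the weights $c_{ij}$, letting the index $0$ stand for $\xi^*$. The normal cone is monotone, $u^*=(1-\sigma^2)hF^*$, and $\sum_jc_{0j}|x_j|^2\le\|\Theta\|$. We obtain
$$\langle u-u^*,w\rangle\ge-\frac c\rho\big(\|(hF_i)\|+h|F^*|\big)\|\Theta\|\ge-Cc\Sigma\|w\|.\tag{4.7}$$

*Step 4: conclusion.* Combining (4.4)–(4.7), we get $G\cos\beta\le\sigma\|g\|+C\sqrt c\,\Sigma$. Note that $\Sigma\le2\|g\|+\|g-u^*\|$. By (4.5), we can fix $c$ so small that
$$\|g-u^*\|\le\theta\|g\|\quad\text{for some }\theta=\theta(\sigma,\alpha)<1 .$$
For $\bar g=\sum\omega_ig_i$, this gives
$$2\langle\bar g,u^*\rangle\ge|u^*|^2+(1-\theta^2)\|g\|^2\ge2\sqrt{1-\theta^2}\,|u^*||\bar g|.$$
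Take $n=-\bar g/|\bar g|$, or any unit vector if $\bar g=0$, and let $\tau_*=\sqrt{1-\theta^2}$. Finally, $\|g\|\le|u^*|/(1-\theta)$, so $\|(hF(y_i))\|\le C|u^*|$. This proves the last assertion. □

### 4.2. From small scales to large scales

We now enlarge, by increments of order $\delta$, the radius within which directions of resolvent points can be estimated. The essential point is that each increment costs only $o(\delta)$ in accuracy.

**Proposition 4.1.** *Let $0<\alpha<\alpha_\sigma$. There is $K_0=K_0(\sigma,\alpha)$ with the following property. Let $W$ be a continuous monotone field on $M$ with a zero in $\overline B(o,D)$. Suppose that $\Omega=\overline B(o,K_0D)$ has geometry bounded by $\kappa$ and that $W$ is $L$-Lipschitz on $\Omega$. For every $\Lambda\ge2$, a deterministic method makes at most $K\Lambda^{1/\alpha}(1+\ln\Lambda)^K$ $\sigma$-evaluations in $\Omega$, one of them at a point where $|W|\le KLD/\Lambda$. Here $K$ depends only on $\sigma,\alpha$ and $\kappa D$.*

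*Proof.* Rescale so that $D=L=1$. In this proof, $J_r$ and $\Delta_r$ refer to $W$ on $M$. Fix $\sigma_1\in(\sigma,\cos(\alpha\pi/2))$, and take $c<1$ and $\tau_*$ from Lemma 4.1 for $(\sigma_1,\alpha)$. Set
$$\tau=\tfrac14\min\{\tau_*,\sqrt{1-\sigma^2}\},\qquad K_0=4/\tau+5,$$
$$\rho=\min\big\{1,\ \kappa^{-1}\min\{c,\tfrac14,1-\sigma/\sigma_1\}\big\}.$$
For a small $\delta>0$, to be chosen independently of $\Lambda$, put
$$k^*=\lceil4/(\tau\delta)\rceil,\qquad R_k=c\rho+k\tau\delta/4,\qquad\Lambda^*=2^{k^*}\Lambda .$$

For $0\le k\le k^*$ and $d(a,o)\le(k^*-k)\delta$, we construct a procedure $\mathcal P_k(a)$. It returns a finite list of unit vectors in $T_aM$ and has the following two properties, for some $\tau_k\in[2\tau,3\tau]$.

(a) Whenever $r\le\Lambda^*$ and $\Delta_r(a)\le R_k$, some vector $n$ in the list satisfies $\langle n,\log_aJ_ra\rangle\ge\tau_k\Delta_r(a)$.

(b) If $\Delta_r(a)\le R_k$ for some $r\in[2^k\Lambda,\Lambda^*]$, then the procedure evaluates $W$ at a point where $|W|\le K/\Lambda$.

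Since $\Delta_{\Lambda^*}(o)\le1\le R_{k^*}$, property (b) for $\mathcal P_{k^*}(o)$ gives the required point. As $R_k\le3$, all points used below lie in $\Omega$.

*Step 1: the procedure $\mathcal P_0$.* For $x\in\overline B(a,\rho)$, let $\xi=\log_ax$, let $T_x$ be the differential of $\log_a$ at $x$, and put $F(\xi)=(T_x^*)^{-1}W(x)$. Definition 4.1 gives
$$\|T_x-T_{x'}P_{x',x}\|\le\kappa\,d(x,x'),\qquad|\xi'-\xi-T_x\log_xx'|\le\tfrac\kappa2d^2(x,x').$$
Hence the singular values of $T_x$ lie in $[1-\kappa\rho,1]$, and $d(x,x')\le\frac43|\xi-\xi'|$. It follows that:

- $F$ satisfies (4.2), by the monotonicity of $W$;
- $F$ is $K$-Lipschitz, since $|W|\le K_0+1$ on $\Omega$;
- a $\sigma$-evaluation of $W$ yields a $\sigma_1$-evaluation of $F$.

If $\Delta_r(a)\le R_0$, the Gauss lemma gives $F(\xi^*)=-\xi^*/r$ at $\xi^*=\log_aJ_ra$.

Choose a grid of $O(1+\ln\Lambda^*)$ values in $[\tau/2,\Lambda^*]$, containing both endpoints and $\Lambda$, with consecutive ratios at most $1+\tau^2/4$. Apply Lemma 4.1 for each grid value and list the resulting vectors. Add $-v/|v|$, where $v$ is a $\sigma$-evaluation at $a$, if $v\ne0$.

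For $r\ge\tau/2$, Lemma 2.1(iii) shows that replacing $r$ by the preceding grid value changes the unit direction of $\log_aJ_ra$ by at most $\tau$. For $r<\tau/2$, Lipschitz continuity gives $|\log_aJ_ra+rW(a)|\le r\Delta_r(a)$, so this direction is within $\tau$ of that of $-W(a)$. The angle between $v$ and $W(a)$ is at most $\arcsin\sigma$. Thus (a) holds with $\tau_0=3\tau$. Property (b) follows from the run with $r=\Lambda$.

*Step 2: the procedure $\mathcal P_{k+1}$.* Run $\mathcal P_k(a)$. For each vector $n$ in its list, run $\mathcal P_k(z)$ at $z=\exp_a(\delta n)$, and transport the resulting list to $a$. Return all the vectors $n$, all the transported vectors $n'$, and the normalizations of all nonzero sums $n+n'$.

To verify (a) and (b), we only need to consider $r\le\Lambda^*$ with
$$R_k<\ell:=\Delta_r(a)\le R_{k+1}.$$
Put $p=J_ra$ and $f=\ell^{-1}\log_ap$. The constants in $O(\cdot)$ below depend only on $\sigma,\alpha,\kappa$.

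Since $\Delta_s(a)=s|W(J_sa)|\to0$ as $s\to0$, some $s<r$ has $\Delta_s(a)=R_k$. By Lemma 2.1(iii), $d(J_sa,p)=O(\sqrt\delta)$. So the first list contains a vector $n$ with
$$\chi:=\langle n,f\rangle\ge\tau_k-O(\sqrt\delta)\ge\tau.\tag{4.8}$$
Fix this $n$ and the corresponding point $z$.

*Step 3: choosing a resolvent at $z$.* For $t\in[\delta\chi,\delta/\tau]$, let
$$z_t=\exp_a(tf),\qquad r_t=r(1-t/\ell)\in[r/2,r].$$
Then $J_{r_t}z_t=p$ and $\Delta_{r_t}(z_t)=\ell-t$. By (4.1),
$$P_{a,z}\log_zz_t=tf-\delta n+O(\delta^3).\tag{4.9}$$
At $t=\delta/\tau$ we have $|tf-\delta n|\le\sqrt{t^2-\delta^2}\le t-\tau\delta/2$. For this $t$ and small $\delta$, Lemma 2.1(i) gives
$$\Delta_{r_t}(z)\le\ell-\tau\delta/4.\tag{4.10}$$
Now let $t$ be the smallest number in $[\delta\chi,\delta/\tau]$ satisfying (4.10). Then $\Delta_{r_t}(z)\le R_k$ and $r_t\ge r/2$, so (b) follows from the same property of $\mathcal P_k(z)$.

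Put
$$y=P_{a,z}\log_zJ_{r_t}z,\qquad\zeta=y-(\ell-t)f,\qquad e=|y|-(\ell-t).$$
By nonexpansiveness and (4.1), $\zeta=O(\delta)$, and hence $e=\langle\zeta,f\rangle+O(\delta^2)$. Apply Lemma 2.1(ii) to $z$ and $z_t$, and transport to $a$. By (4.9) and the bound for transport around a triangle,
$$e^2\le\langle\zeta,tf-\delta n\rangle+O(\delta^3).$$
With $n^\perp=n-\chi f$, this becomes
$$\delta\langle y,n^\perp\rangle\le e\,(t-\delta\chi-e)+O(\delta^3).$$
The product on the right is nonpositive. This is clear if $t=\delta\chi$. Otherwise equality holds in (4.10), so $e=t-\tau\delta/4\ge t-\delta\chi\ge0$. Consequently the unit vector $f'=y/|y|$ satisfies
$$|f'-f|=O(\delta),\qquad\langle f'-f,n\rangle\le O(\delta^2).\tag{4.11}$$

*Step 4: the loss of accuracy.* The transported list of $\mathc P_k(z)$ contains a vector $n'$ with $\langle n',f'\rangle\ge\tau_k$. By (4.11),
$$\langle n',f\rangle\ge\tau_k-O\big(\delta^2+\delta|n-n'|\big).$$
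If $|n-n'|\le\delta^{1/8}$, the right side is at least $\tau_k-O(\delta^{9/8})$. Otherwise (4.8) gives, for small $\delta$,
$$\Big\langle\frac{n+n'}{|n+n'|},f\Big\rangle\ge\frac{2\tau_k-O(\sqrt\delta)}{\sqrt{4-\delta^{1/4}}}\ge\tau_k .$$
Thus (a) holds with $\tau_{k+1}=\tau_k-O(\delta^{9/8})$. The total loss over $k^*$ levels is $O(\delta^{1/8})$. We fix $\delta$ so that this loss is at most $\tau$, which closes the induction.

Finally, $\mathcal P_0$ makes at most $K\Lambda^{1/\alpha}(1+\ln\Lambda)^2$ evaluations and returns at most $K(1+\ln\Lambda)$ vectors. If the lists at level $k$ have at most $l$ entries, then those at level $k+1$ have at most $l+2l^2$, and the cost grows by a factor of at most $1+l$. Since $k^*$ does not depend on $\Lambda$, the stated bound follows. □

**Theorem 4.1.** *Let $0<\alpha<\frac2\pi\arccos\sigma$. There is $K_1=K_1(\sigma,\alpha)$ with the following property. Let $M$ be any Hadamard manifold, let $D\ge d(o,X^*)$, and let $\kappa$ bound the geometry of $\overline B(o,K_1D)$. Given $\sigma,\alpha,\kappa,D$ and $N\ge1$, a deterministic method takes at most $N$ $\sigma$-steps from points of $M$ and finds $x\in X$ with*
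$$\operatorname{res}(x)\le\frac{KD}{\lambda N^\alpha},$$
*where $K$ depends only on $\sigma,\alpha$ and $\kappa D$.*

*Proof.* Let $W(z)=-\log_zJ_1z$, where $J_1$ is again the resolvent of $A$. By Lemma 2.1, $W$ is continuous and monotone on $M$, and its zero set is $X^*$.

Take $K_1=K_0+2$. Then $J_1$ maps $\overline B(o,K_0D)$ into $\overline B(o,K_1D)$. By (4.1), $W$ is Lipschitz on the smaller ball, with a constant depending only on $K_1$ and $\kappa D$.

If $x$ is a $\sigma$-step from $z$, then (2.4) gives $|\log_zx+W(z)|\le\sigma|\log_zx|$. By (2.5), $-(1-\sigma^2)\log_zx$ is a $\sigma$-evaluation of $W$ at $z$. Moreover, $d(x,z)\le|W(z)|/(1-\sigma)$. Apply Proposition 4.1 with a slightly larger exponent to absorb the logarithms, and use (2.4). For bounded $N$, one step from $o$ suffices. □

### 4.3. The exponent cannot be improved

**Theorem 4.2.** *Let $\lambda=1$, $0<\mu\le1-\sigma$ and $N\ge1$. There is a dimension $n$ with the following property. For every deterministic method taking $N$ $\sigma$-steps in $X=M=\mathbb R^n$, there are an affine $\mu$-strongly monotone field, whose zero has norm $|x^*|=1$, and admissible answers for which the output $x$ satisfies*
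$$|x-x^*|\ge\exp\Big(-3N\Big(\frac\mu{1-\sigma}\Big)^{1/\alpha_\sigma}\Big).$$
*In particular, the choice $\mu=(1-\sigma)N^{-\alpha_\sigma}$ gives $\operatorname{res}(x)\ge e^{-3}(1-\sigma)N^{-\alpha_\sigma}$.*

*Proof.* Put $\delta=\mu/(1-\sigma)$. For $\operatorname{Re}\xi\ge0$, define
$$b=\delta-(1+\delta)\xi^{\alpha_\sigma},\qquad a=b+\sigma|b|,\qquad\zeta=\frac1{1+b}.$$
On the imaginary axis, $\operatorname{Re}\xi^{\alpha_\sigma}=\sigma|\xi|^{\alpha_\sigma}$, and therefore $\operatorname{Re}a\ge(1-\sigma)\delta=\mu$. The function $\zeta$ has a simple pole at $1$ and is bounded away from that point. It takes the value $1$ at $\xi_0=(\delta/(1+\delta))^{1/\alpha_\sigma}\le\frac12$.

Let $\omega$ be the harmonic measure of the right half-plane at $\xi_0$. For a polynomial $Q$ of degree at most $N$ with $Q(1)=1$, the function $Q(\zeta)\big(\frac{1-\xi}{1+\xi}\big)^N$ is bounded and holomorphic. Hence
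$$\int|Q(\zeta)|^2d\omega\ge\Big(\frac{1-\xi_0}{1+\xi_0}\Big)^{2N}\ge e^{-6N\xi_0}.\tag{4.12}$$
By Carathéodory's theorem, we may replace $\omega$ by a finitely supported probability measure on the imaginary axis with the same moments of $\zeta^i\bar\zeta^j$ for $i,j\le N$.

Regard $E=L^2(\omega;\mathbb C)$ as a real Euclidean space, and put
$$V(x)=a(x-\mathbf1),\qquad T(z)=\mathbf1+\zeta(z-\mathbf1).$$
Then $V$ is $\mu$-strongly monotone. Since $z-T(z)=b(T(z)-\mathbf1)$, the point $T(z)$ is a $\sigma$-step from $z$.

For $j\le N$, let $E_j$ be the real span of the functions $\zeta^i(1-\zeta)$ with $0\le i<j$, and let $E_{N+1}=E$. Then $T(E_{j-1})\subset E_j$, and (4.12) gives $d(\mathbf1,E_N)\ge e^{-3N\xi_0}$.

Let $n=\dim E+N+1$. For a linear isometry $U:E\to\mathbb R^n$, set
$$V_U(x)=UV(U^{\mathsf T}x)+\mu(I-UU^{\mathsf T})x,\qquad T_U(z)=UT(U^{\mathsf T}z)+\frac{(I-UU^{\mathsf T})z}{1+\mu}.$$
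The field $V_U$ is $\mu$-strongly monotone with zero $U\mathbf1$, and $T_U$ gives $\sigma$-steps for it.

Denote the queries by $z_1,\dots,z_N$ and the output by $z_{N+1}$. Once $z_j$ is known, define $U$ on $E_j\ominus E_{j-1}$ with range orthogonal to $UE_{j-1}$ and to $z_1,\dots,z_j$. Then $U^{\mathsf T}z_j\in E_{j-1}$, and $T_U(z_j)$ depends only on $U|_{E_j}$, so the construction is consistent. Finally,
$$|z_{N+1}-U\mathbf1|\ge d(\mathbf1,E_N)\ge e^{-3N\xi_0}.$$
The residual bound follows from $|V_U(x)|\ge\mu|x-U\mathbf1|$. □

**Remark 4.1.** The constant in Theorem 4.1 is very large. The theorem identifies the exponent, but its method is not practical. We do not know whether exponents between $1-\sigma$ and $\alpha_\sigma$ can be attained with a constant independent of the manifold. The lower bound concerns unknown errors, so it does not apply to methods that also see exact values of $V$.

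## 5. Linear and finite convergence

The field $V$ is still assumed monotone. As in [12], it is *strongly pseudomonotone* with modulus $\mu>0$ if $\langle V(x),\log_xy\rangle\ge0$ implies $\langle V(y),\log_yx\rangle\le-\mu d^2(x,y)$. The set $X^*$ is *linearly conditioned* with modulus $c>0$ if $-\langle V(x),\log_x\bar x\rangle\ge c\,d(x,\bar x)$ for all $x\in X$, where $\bar x$ is the solution nearest to $x$.

Fix $0<\alpha_1<1-\sigma$, $0<\alpha_2<\alpha_\sigma$, $o\in X$ and $D\ge d(o,X^*)$. Let $\kappa$ bound the geometry of $\overline B(o,(K_1+2)D)$, where $K_1=K_1(\sigma,\alpha_2)$.

**Corollary 5.1.** *Let $V$ be monotone and strongly pseudomonotone with modulus $\mu$. Put $\nu=\min\{1,\lambda\mu\}$, and let $0<\varepsilon<D$. A point within $\varepsilon$ of the solution can be found with*
$$K\nu^{-1/\alpha_1}\lceil\log_2(D/\varepsilon)\rceil$$
*$\sigma$-steps from points of $X$, or with*
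$$K\Big(\nu^{-1/\alpha_1}\lceil\log_2(1+\kappa D)\rceil+\nu^{-1/\alpha_2}\lceil\log_2(D/\varepsilon)\rceil\Big)$$
*$\sigma$-steps from points of $M$. The constant $K$ depends only on $\sigma,\alpha_1,\alpha_2$.*

*Proof.* Every $u\in A(x)$ satisfies $\langle u,\log_xx^*\rangle\le-\mu d^2(x,x^*)$. Thus $\mu\,d(x,x^*)\le\operatorname{res}(x)$. By Theorem 3.1, $K\nu^{-1/\alpha_1}$ steps halve the distance to $x^*$, and restarting gives the first bound.

For the second bound, proceed in the same way until the current distance bound $D'$ satisfies $\kappa D'\le1$. From then on, $1/D'$ bounds the geometry of the ball required by Theorem 4.1. Each further halving therefore takes $K\nu^{-1/\alpha_2}$ steps. □

**Corollary 5.2.** *Let $V$ be monotone, and let $X^*$ be linearly conditioned with modulus $c$. The methods of Theorems 3.1 and 4.1 return an exact solution whenever $N>(KD/(\lambda c))^{1/\alpha}$, where $K$ and $\alpha$ are those of the respective theorem.*

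*Proof.* If $x\notin X^*$ and $u\in A(x)$, then $|u|\,d(x,\bar x)\ge-\langle u,\log_x\bar x\rangle\ge c\,d(x,\bar x)$. Hence every point with residual less than $c$ is a solution. □

By Remark 2.1, Theorem 3.1 and its consequences apply to the modified projection step for a monotone $L$-Lipschitz field, with any fixed $\lambda<1/L$. The last example shows why general $\sigma$-steps cannot simply be repeated.

**Example 5.1.** Let $X=M=\mathbb C$ and $\lambda=1$. Choose $b$ with $|b|=\sigma$ and $\operatorname{Re}b=-\sigma^2/2$, and let $V(x)=(b+\sigma^2)x$. This field is strongly monotone with modulus $\mu=\sigma^2/2$, which is the boundary case $\sigma^2=2\lambda\mu$. The point $x=z/(1+b)$ is a $\sigma$-step from $z$, because $|V(x)-(z-x)|=\sigma|z-x|$. Since $|1+b|=1$, repeated steps remain at a constant distance from the solution $0$. The methods of Corollary 5.1 converge linearly with the same oracle.
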